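\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Contraction Without Feedback in\\ Polynomial Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contraction is usually enforced by measuring the state and closing a loop. In this article, we determine when an additive open-loop input can produce it instead. Suppose that the input acts on every coordinate or, for polynomial vector fields of odd degree, satisfies the tensor controllability rank condition. We prove that a smooth periodic input can contract a compact set with nonempty interior exponentially if and only if inputs can make its diameter arbitrarily small, however slowly. The main step shows that a nonlinear flow can shrink a ball to arbitrarily small diameter only if some product of exponentials of its Jacobians is stable. As a consequence, suppose that the highest-degree part of a polynomial system of degree at least three is asymptotically stable and that the rank condition holds. Then one periodic waveform, suitably rescaled, makes all solutions converge to one another at any prescribed rate, whatever the lower-degree terms. The coefficient tensor need not be symmetric or decomposable, a scalar input suffices for generic stable tensors, and the amplitude has the optimal order in the rate. For fully actuated homogeneous systems of even degree, we obtain an algebraic necessary and sufficient condition for open-loop contraction on compact sets. The results assert existence and give no a priori bound on the period of the waveform.
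\end{abstract}

\section{Introduction}
Contraction theory shows that a nonlinear system forgets its initial condition by following infinitesimal displacements along its trajectories \cite{ls,fs}. Contracting systems entrain to periodic forcing \cite{rds}, and contraction underlies many designs for tracking and synchronization. When a plant does not contract on its own, the standard remedy is state feedback, constructed together with a contraction metric \cite{ms}.

For polynomial systems, metrics can be sought by sum-of-squares programming \cite{aps} or read from the structure of the coefficient tensor. Mao, Dong, and Chen \cite{mdc} took the second route for orthogonally decomposable (odeco) tensors. They showed that, in the absence of linear terms, no uniformly bounded metric certifies exponential contraction along a solution that approaches the origin. They recovered regional exponential contraction for odeco systems and their perturbations through linear damping, a constant preload, or feedback. General stable tensors are much less tractable. Their flows need not have a polynomial Lyapunov function \cite{lf}, and their stability is undecidable \cite{sll}. Nevertheless, the preload in \cite{mdc} uses no measurement, which suggests asking whether feedback is needed at all.

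Open-loop stabilization has a long history. Dither and vibrational control use fast oscillations and require a stable averaged system \cite{zs,bbm}. Entrainment control steers the state into a region where the Jacobian is Hurwitz \cite{jackson}. General criteria for synchronization by noise take local asymptotic stability as a hypothesis, separate from the contraction of large sets \cite{fgs}. In each case, local stability must be assumed or verified for the system at hand. For a general stable tensor, it is unclear where it could come from. The Jacobian vanishes at the origin and, as we show by an example, it can be unstable at every other point.

In this article, we prove that the required local stability is a consequence of any convergence at all. The results concern additive inputs that act on every coordinate or, for polynomial systems of odd degree, satisfy the rank condition of \cite{jk,csbr}.
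\begin{enumerate}
\item If inputs can shrink a compact set with nonempty interior to arbitrarily small diameter, then a periodic input contracts it exponentially (Theorem~\ref{thm:compact}). This applies in the region of attraction of every asymptotically stable equilibrium, however degenerate.
\item If the leading tensor has order $k\geq4$ and is stable, then one rescaled periodic waveform contracts all of $\R^n$ at any prescribed rate $\beta$, after a transient of two periods (Theorem~\ref{thm:global}). The lower-degree terms are arbitrary, and only a bound on their coefficients needs to be known. For large $\beta$, the amplitude is of order $\beta^{(k-1)/(k-2)}$, which is optimal. We also characterize exactly the input matrices that work when the rank condition fails.
\item For tensors of odd order and full actuation, open-loop contraction on compact sets is decided by the traces of the irreducible blocks of the Jacobian (Theorem~\ref{thm:odd}).
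\end{enumerate}
The central ingredient is Proposition~\ref{prop:chord}, which extracts a stable matrix product from a sequence of nonlinear maps that shrink a ball. Its proof borrows from \cite{bv,bb,bm} the idea of lowering partial sums of Lyapunov exponents by sending a fast direction into a slow subspace. Those works do so by perturbing the matrices. Here no perturbation is allowed, and a volume estimate for the nonlinear maps takes over whenever the exchange is impossible. The treatment of underactuation adapts the saturation method of \cite{jk}, which has also been used to steer several states with one input \cite{ghm}.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:chord} proves the matrix result. Section~\ref{sec:compact} treats contraction on compact sets, and Section~\ref{sec:tensor} treats tensors of even and odd order. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} closes with open questions.

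\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\varrho(\cdot)$ for the spectral radius. The $j$th compound $\m M^{(j)}$ is the matrix of $j\times j$ minors of $\m M$. It satisfies $(\m M\m N)^{(j)}=\m M^{(j)}\m N^{(j)}$, and its eigenvalues are the products of $j$ eigenvalues of $\m M$ with distinct indices.

\subsection{Tensor Systems}
We consider
\begin{equation}\label{eq:sys}
\dot{\m x}=\m f(\m x)+\m B\m u(t),\qquad \m x\in\R^n,
\end{equation}
where $\m f$ is $C^1$ with Jacobian $\m J$, and $\m B$ is constant. The system is polynomial of order $k\geq3$ if
\begin{equation}\label{eq:poly}
\m f(\m x)=\m f_0(\m x)+\m q(\m x),\qquad \m f_0(\m x)=\mathscr A\m x^{k-1},
\end{equation}
where $\mathscr A$ is a tensor of order $k$, so that $\m f_0$ is homogeneous of degree $k-1$, and $\deg\m q\leq k-2$. No symmetry is assumed. We denote the Jacobian of $\m f_0$ by $\m J_0$. The tensor $\mathscr A$ is \emph{stable} if the origin is asymptotically stable for $\dot{\m x}=\m f_0(\m x)$. Such stability is global, and it is possible only for even $k$.

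If the system is polynomial of even order, let $\cV$ be the smallest subspace that contains the range of $\m B$ and satisfies $\m f_0(\cV)\subseteq\cV$. In all other cases, let $\cV$ be the range of $\m B$. The \emph{rank condition} is $\cV=\R^n$. For even order, it is the controllability condition of \cite{jk,csbr}.

For generic tensors of even order, one input is enough. Indeed, for $\m b\neq0$, the determinant of the $n$ vectors $\m b,\m f_0(\m b),\m f_0(\m f_0(\m b)),\ldots$ is a polynomial in $\mathscr A$. It is nonzero at $\m f_0(\m x)=(x_n^{k-1},x_1^{k-1},\ldots,x_{n-1}^{k-1})$, in coordinates where $\m b=\m e_1$.

\subsection{Contraction Under Open-Loop Inputs}
Inputs are piecewise continuous functions of time. For an input $\m u$ on $[0,T]$, let $\varphi^{\m u}$ be the map $\m x(0)\mapsto\m x(T)$, defined on the open set where the solution exists. Let $\varphi_t$ be the unforced flow. We use the standard fact that these maps vary continuously, in the $C^1$ norm on compact sets, under locally $C^1$-small changes of the vector field and $L^1$-small changes of the input. Along a solution, $\boldsymbol\Phi(t,s)$ is the transition matrix of $\delta\dot{\m x}=\m J(\m x(t))\delta\m x$.

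\begin{definition}
An input makes \eqref{eq:sys} \emph{contracting from} a compact set $K$ if the solutions that start in $K$ at time zero are uniformly bounded and there are $C,\beta>0$ such that any two of them satisfy
\begin{equation}\label{eq:contr}
\begin{aligned}
\|\boldsymbol\Phi(t,s)\|&\leq Ce^{-\beta(t-s)},\\
\|\m x(t)-\m y(t)\|&\leq Ce^{-\beta(t-s)}\|\m x(s)-\m y(s)\|
\end{aligned}
\end{equation}
for $t\geq s\geq0$.
\end{definition}

This gives contraction in the metric sense. For $\beta'<\beta$ and large $H$, the matrix $\int_0^He^{2\beta'r}\boldsymbol\Phi(t+r,t)^\top\boldsymbol\Phi(t+r,t)\,dr$ is a uniformly bounded and uniformly positive definite contraction metric with rate $\beta'$ along these solutions. It is periodic in time when the input is periodic.

\subsection{Jacobian Semigroups}
For a subspace $\mathcal W$, let $\cS(\m f,\mathcal W)$ be the closure in $GL_n(\R)$ of the set of products
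\[
e^{t_N\m J(\m c_N)}\cdots e^{t_1\m J(\m c_1)},\qquad t_i\geq0,\ \m c_i\in\mathcal W.
\]
A matrix semigroup is \emph{stabilizing} if it contains a matrix of spectral radius less than one. For $\cS(\m f,\mathcal W)$, this means that a single periodic switching law among the Jacobians stabilizes all initial vectors. That is stronger than stabilizing each vector by its own switching law \cite{sunge}.

By the Lie--Trotter formula and piecewise constant approximation, $\cS(\m f,\mathcal W)$ contains the forward transition matrices of every continuous matrix function with values in the closed convex hull of $\m J(\mathcal W)$. The difference of two solutions with the same input obeys a linear equation with matrix $\int_0^1\m J(\m y+s(\m x-\m y))\,ds$. Hence every map $F=\varphi^{\m u}$ satisfies, with $\cS=\cS(\m f,\R^n)$,
\begin{equation}\label{eq:chord}
DF(\m x)\in\cS,\quad F(\m x)-F(\m y)\in\{\m M(\m x-\m y):\m M\in\cS\}.
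\end{equation}

\section{Stable Products from Shrinking Maps}\label{sec:chord}
A map with a small image can have a large derivative at every point, because it can stretch and fold. We show that \eqref{eq:chord} nevertheless forces a stable element in $\cS$. In this section, $\cS\subseteq GL_n(\R)$ is an arbitrary semigroup containing $\m I_n$, and $K$ is a closed ball. We assume that $F_1,F_2,\ldots$ are $C^1$ maps defined near $K$, that each satisfies \eqref{eq:chord} for $\m x,\m y\in K$, and that
\begin{equation}\label{eq:shrink}
\diam F_m(K)\to0.
\end{equation}

\subsection{Persistent Pairs}
A \emph{pair} of size $j$, where $1\leq j\leq n$, consists of $\m P\in\R^{j\times n}$ and $\m Q\in\R^{n\times j}$ with $\m P\m Q=\m I_j$. We call it \emph{persistent} if $\det(\m P\m M\m Q)\neq0$ for all $\m M\in\cS$. Every pair of size $n$ is persistent. Persistence prevents folding, and a single matrix then reduces the volumes measured by all persistent pairs.

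\begin{lemma}\label{lem:volume}
There is $\m M_\star\in\cS$ such that, for every persistent pair, $\det(\m P\m M_\star^N\m Q)=O(e^{-N})$ as $N\to\infty$. The implied constant may depend on the pair.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the linear span of the functions
\begin{equation}\label{eq:coef}
\m X\mapsto\det(\m P\m A\m X\m A'\m Q),\qquad \m X\in\cS,
\end{equation}
where $(\m P,\m Q)$ ranges over the persistent pairs of all sizes and $\m A,\m A'\in\cS$. These are restrictions of polynomials of degree at most $n$, so $\mathcal E$ is finite dimensional. We claim that
\begin{equation}\label{eq:L1}
\int_K|\chi(DF_m(\m x))|\,d\m x\to0\quad\text{for all }\chi\in\mathcal E.
\end{equation}
It suffices to treat a function $\chi$ of the form \eqref{eq:coef}, with a pair of size $j$. For fixed $\m x_0$, consider the map
\[
\m z\mapsto\m P\m A\,F_m(\m x_0+\m A'\m Q\m z)
\]
on the convex set $\{\m z\in\R^j:\m x_0+\m A'\m Q\m z\in K\}$. By \eqref{eq:chord}, the images of $\m z\neq\m z'$ differ by $\m P\m A\m M\m A'\m Q(\m z-\m z')$ for some $\m M\in\cS$. This vector is nonzero by persistence, so the map is injective. Its Jacobian determinant is $\chi(DF_m(\m x_0+\m A'\m Q\m z))$. By the change of variables formula, the integral of the absolute value of this determinant is the volume of the image, which is at most $(2\|\m P\m A\|\diam F_m(K))^j$. Since $\m A'\m Q$ has rank $j$, integration over the parallel slices of $K$ and \eqref{eq:shrink} give \eqref{eq:L1}.

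The space $\mathcal E$ is invariant under left and right multiplication of the argument by elements of $\cS$. For $\m M\in\cS$, define an operator on $\mathcal E$ by $(\mathsf T_{\m M}\chi)(\m X)=\chi(\m X\m M)$. Choose finitely many $\m X_a\in\cS$, including $\m I_n$, such that $\max_a|\chi(\m X_a)|$ is a norm on $\mathcal E$. If $\{\chi_b\}$ is a basis of $\mathcal E$, then
\[
\|\mathsf T_{\m M}\|\leq C\sum_{a,b}|\chi_b(\m X_a\m M)|
\]
with $C$ independent of $\m M$. Each function $\m M\mapsto\chi_b(\m X_a\m M)$ lies in $\mathcal E$. By \eqref{eq:L1}, there are therefore $m$ and $\m x\in K$ such that $\m M_\star=DF_m(\m x)$ satisfies $\|\mathsf T_{\m M_\star}\|\leq e^{-1}$. For every $\chi\in\mathcal E$, we obtain
\[
\chi(\m M_\star^N)=(\mathsf T_{\m M_\star}^N\chi)(\m I_n)=O(e^{-N}).\qedhere
\]
\end{proof}

The matrix $\m M_\star$ need not be stable, since it is controlled only on persistent pairs. The remaining directions are handled by forming products.

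\subsection{Lowering the Exponents}
Let $\m G\in\cS$ have eigenvalues $|\mu_1|\geq\cdots\geq|\mu_n|$. Put $s_0(\m G)=0$ and
\[
s_i(\m G)=\log|\mu_1\cdots\mu_i|=\log\varrho(\m G^{(i)}).
\]
For $1\leq j<n$, the gap at $j$ is
\[
\gamma_j=\log|\mu_j/\mu_{j+1}|=2s_j-s_{j-1}-s_{j+1},
\]
and we set $\gamma_n=\infty$. If $\gamma_j>0$, the spectral projector of $\m G$ associated with $\mu_1,\ldots,\mu_j$ is real. We factor it as $\m Q_j\m P_j$, where $(\m P_j,\m Q_j)$ is a pair of size $j$.

\begin{lemma}\label{lem:sandwich}
Fix $\m G$, and let $\m G_N=\m G^N\m M\m G^N$. Uniformly in $\m M$, and with $s_i=s_i(\m G)$,
\begin{equation}\label{eq:crude}
\|\m G_N^{(i)}\|\leq e^{2Ns_i+o(N)}\|\m M^{(i)}\|,\qquad 1\leq i\leq n.
\end{equation}
If $\gamma_j>0$, then also
\begin{multline}\label{eq:fine}
\|\m G_N^{(j)}\|\leq e^{2Ns_j+o(N)}\\
\times\bigl(|\det(\m P_j\m M\m Q_j)|+e^{-N\gamma_j}\|\m M^{(j)}\|\bigr).
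\end{multline}
\end{lemma}
\begin{proof}
Gelfand's formula gives \eqref{eq:crude}, and \eqref{eq:fine} is immediate for $j=n$. For $j<n$, let $\boldsymbol\Pi=\m Q_j\m P_j$. The matrix $\m G^{(j)}$ has the simple eigenvalue $\mu=\mu_1\cdots\mu_j$, with spectral projector $\boldsymbol\Pi^{(j)}$. Its other eigenvalues have modulus at most $e^{s_j-\gamma_j}$. Hence
\[
(\m G^{(j)})^N=\mu^N\boldsymbol\Pi^{(j)}+\m E_N,\qquad \|\m E_N\|\leq e^{N(s_j-\gamma_j)+o(N)}.
\]
Substitute this on both sides of $\m M^{(j)}$ and use the identity $(\boldsymbol\Pi\m M\boldsymbol\Pi)^{(j)}=\det(\m P_j\m M\m Q_j)\boldsymbol\Pi^{(j)}$.
\end{proof}

\begin{proposition}\label{prop:chord}
Under \eqref{eq:chord} and \eqref{eq:shrink}, the semigroup $\cS$ is stabilizing.
\end{proposition}
\begin{proof}
Suppose instead that $s_1(\m G)\geq0$ for all $\m G\in\cS$. Take $\m M_\star$ from Lemma~\ref{lem:volume}, and choose $L\geq1$ with $\|\m M_\star^{(i)}\|\leq e^L$ for all $i$. Put $\theta=1/(2L+2)$, so that
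\begin{equation}\label{eq:theta}
\theta L-\tfrac12=-\theta.
\end{equation}
Choose $a\geq2$ with $(n+1)e^{-a\theta}\leq\frac12$. For $\m G\in\cS$ and any real $t>0$, define
\[
w_i=\frac{s_i(\m G)}{t}+i^2,\qquad \Theta(\m G,t)=\sum_{i=0}^ne^{aw_i}.
\]
We show that $\inf\Theta\leq\Theta(\m G,t)-1$ for every $(\m G,t)$. This is impossible, because $\Theta$ is positive.

Fix $(\m G,t)$, and let $w^\ast=\max_iw_i$. Then $w^\ast\geq w_1\geq1$. Call $j$ \emph{active} if $w_j>w^\ast-\frac12$. The index $0$ is not active. If $j<n$ is active, then
\[
\gamma_j/t=2w_j-w_{j-1}-w_{j+1}+2>1.
\]
Thus every active $j$ has $\gamma_j>t$, and its pair $(\m P_j,\m Q_j)$ is defined. We compare $(\m G,t)$ with $(\m G^N\m M\m G^N,2Nt)$ for a suitable $\m M\in\cS$. Let $w_i'$ and $\Theta'$ be the upper limits of the corresponding quantities as $N\to\infty$. We bound them by Lemma~\ref{lem:sandwich} and the inequality $s_i(\m G_N)\leq\log\|\m G_N^{(i)}\|$.

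Suppose first that the pair of some active $j$ is not persistent. Take a fixed $\m M\in\cS$ with $\det(\m P_j\m M\m Q_j)=0$. Then \eqref{eq:crude} gives $w_i'\leq w_i$ for all $i$, and \eqref{eq:fine} gives
\[
w_j'\leq w_j-\frac{\gamma_j}{2t}\leq w_j-\frac12.
\]
Since $w_j>\frac12$ and $a\geq2$,
\[
\Theta'\leq\Theta-e^{a/2}(1-e^{-a/2})\leq\Theta-1.
\]

Suppose next that the pairs of all active indices are persistent. Take $\m M=\m M_\star^{\lfloor2Nt\theta\rfloor}$. For an inactive $i$, \eqref{eq:crude} and \eqref{eq:theta} give
\[
w_i'\leq w_i+\theta L\leq w^\ast-\theta.
\]
For an active $j$, Lemma~\ref{lem:volume} and \eqref{eq:fine} give
\[
w_j'\leq w_j+\max\{-\theta,\ \theta L-\tfrac12\}\leq w^\ast-\theta.
\]
Therefore $\Theta'\leq(n+1)e^{a(w^\ast-\theta)}\leq\Theta/2$. As $\Theta\geq e^a>2$, we again have $\Theta'\leq\Theta-1$.
\end{proof}

Proposition~\ref{prop:chord} produces an exponential rate although \eqref{eq:shrink} contains none. This is possible because $\m M_\star$ is chosen before $\m G$, so the improvement at each step does not deteriorate.

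\section{Open-Loop Contraction on Compact Sets}\label{sec:compact}
We now convert a stable product into an input. The input must move a whole neighborhood quickly between the points at which the Jacobians are taken, while leaving its shape almost unchanged.

\subsection{Realizable Maps}
\begin{definition}
A $C^1$ map $F$ on an open set is \emph{realizable} if, for every compact subset $K$ of its domain and every $\varepsilon>0$, there is an input on some interval $[0,T]$ such that
\[
\|\varphi^{\m u}-F\|+\|D\varphi^{\m u}-DF\|<\varepsilon\quad\text{on }K.
\]
It is \emph{instantly realizable} if we can also require $T<\varepsilon$.
\end{definition}

Both classes are closed under composition, by concatenation of inputs, and under $C^1$ limits on compact sets. The unforced maps $\varphi_t$, $t\geq0$, are realizable. The next lemma is a $C^1$ version of the argument in \cite{jk}.

\begin{lemma}\label{lem:translate}
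Every translation $\m x\mapsto\m x+\m v$ with $\m v\in\cV$ is instantly realizable.
\end{lemma}
\begin{proof}
Let $\mathcal W$ be the set of $\m v$ such that translation by $s\m v$ is instantly realizable for every real $s$. It is a subspace. Applying the constant input $\m w/h$ for time $h$ yields the time-one map of $h\m f+\m B\m w$, which tends to translation by $\m B\m w$ as $h\to0$. Thus $\mathcal W$ contains the range of $\m B$.

Suppose that the system is polynomial of even order $k$, and let $\m v\in\mathcal W$ and $s>0$. The map
\[
\m x\mapsto\varphi_{s\lambda^{1-k}}(\m x+\lambda\m v)-\lambda\m v
\]
is realizable in time arbitrarily close to $s\lambda^{1-k}$. It is the time-$s$ map of the field $\lambda^{1-k}\m f(\m x+\lambda\m v)$. As $\lambda\to\infty$, this field tends to the constant $\m f_0(\m v)$, in $C^1$ on compact sets. Hence translation by $s\m f_0(\m v)$ is instantly realizable. Replacing $\m v$ by $-\m v$ reverses the sign, since $\m f_0$ is odd. Thus $\m f_0(\mathcal W)\subseteq\mathcal W$, and $\mathcal W\supseteq\cV$.
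\end{proof}

\begin{lemma}\label{lem:zero}
Suppose that $\cV=\R^n$, or that $\m f=\m f_0$ has even order.
\begin{enumerate}
\item[(i)] If $\cS(\m f,\cV)$ is stabilizing, then the zero map on some open ball about the origin is realizable.
\item[(ii)] If the system is polynomial and $\cS(\m f_0,\cV)$ is stabilizing, then the zero map on $\R^n$ is realizable.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $\cV$ is invariant under the unforced flow. For $\m c\in\cV$ and small $h>0$, Lemma~\ref{lem:translate} shows that
\[
R_{\m c,h}(\m x)=\varphi_h(\m x+\m c)-\varphi_h(\m c)
\]
is realizable near the origin. It fixes the origin, and its derivative there is $\m I_n+h\m J(\m c)+o(h)$. Hence $DR_{\m c,t/N}(0)^N\to e^{t\m J(\m c)}$.

For (i), the condition $\varrho<1$ is open, so some finite composition $R$ of these maps has $R(0)=0$ and $\varrho(DR(0))<1$. In a suitable norm, $DR$ has norm less than one on a closed ball about the origin. The iterates of $R$ then tend to zero in $C^1$ on this ball.

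For (ii), let $\psi^\lambda$ be the flow of $\lambda^{1-k}\m f(\lambda\m x)$. As $\lambda\to\infty$, it tends to the flow $\psi$ of $\m f_0$. For small $h$,
\[
R_{\lambda\m c,\,h\lambda^{2-k}}(\m x)=\lambda\bigl(\psi_h^\lambda(\m c+\m x/\lambda)-\psi_h^\lambda(\m c)\bigr)\to D\psi_h(\m c)\m x
\]
in $C^1$ on every compact set. The linear map $D\psi_h(\m c)=\m I_n+h\m J_0(\m c)+o(h)$ is thus realizable on $\R^n$. Taking products and limits, so is every element of $\cS(\m f_0,\cV)$. The powers of a stable element tend to zero.
\end{proof}

\subsection{Equivalence of Shrinking and Contraction}
\begin{theorem}\label{thm:compact}
Suppose that \eqref{eq:sys} satisfies the rank condition, and let $K$ be compact with nonempty interior. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, some map $\varphi^{\m u}$ is defined on $K$ and satisfies $\diam\varphi^{\m u}(K)<\varepsilon$.
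\item[(ii)] For every $\m x^\star\in\R^n$ and $\varepsilon>0$, some input satisfies $\|\varphi^{\m u}-\m x^\star\|+\|D\varphi^{\m u}\|<\varepsilon$ on $K$.
\item[(iii)] Some smooth periodic input makes the system contracting from $K$.
\end{enumerate}
Such a set $K$ exists if and only if $\cS(\m f,\R^n)$ is stabilizing.
\end{theorem}
\begin{proof}
Assume (i). By \eqref{eq:chord} and Proposition~\ref{prop:chord}, applied to a ball inside $K$, the semigroup $\cS(\m f,\R^n)$ is stabilizing. Lemma~\ref{lem:zero}(i) makes the zero map realizable on an open ball of some radius $r$. Choose $\m u$ with $\diam\varphi^{\m u}(K)<r$, and let $\m y\in\varphi^{\m u}(K)$. Compose $\varphi^{\m u}$, translation by $-\m y$, the zero map, and translation by $\m x^\star$. The result is realizable and equals $\m x^\star$ near $K$, which proves (ii).

Assume (ii), and let $\m x^\star$ be the center of a closed ball $K_0\subseteq K$. Choose an input on $[0,T]$ that maps $K$ into the interior of $K_0$ with $\|D\varphi^{\m u}\|<\frac12$ on $K$. After an $L^1$-small change, it is smooth and vanishes near both endpoints. Extend it periodically. The solutions from $K$ remain in a fixed ball, on which $\m J$ is bounded, and they lie in $K_0$ at all positive multiples of $T$. Since $K_0$ is convex, each later period at least halves distances and differential displacements. This gives \eqref{eq:contr} with $\beta=(\log2)/T$, and proves (iii).

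Clearly (iii) implies (i). We have also shown that (i) makes the semigroup stabilizing. Conversely, if it is stabilizing, then a small closed ball satisfies (i) by Lemma~\ref{lem:zero}(i).
\end{proof}

Statement (i) holds with $\m u=0$ whenever $K$ lies in the region of attraction of an asymptotically stable equilibrium. Under the rank condition, asymptotic stability can therefore always be upgraded to exponential contraction without feedback. Some condition on the input is needed, as the system $\dot x=-x^3$ with $\m B=0$ shows.

\section{Contraction of Tensor Systems}\label{sec:tensor}
For polynomial systems, scaling allows us to control the rate and to absorb all terms of lower degree. The results depend on the parity of the order.

\subsection{Tensors of Even Order}
Let $k\geq4$ be even, and let $\m B$ be arbitrary. The relevant condition is
\begin{equation}\label{eq:C}
\cS(\m f_0,\cV)\ \text{is stabilizing}.
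\end{equation}

\begin{proposition}\label{prop:even}
Let $\m q=0$, and let $K$ be a closed ball centered at the origin. Some smooth periodic input makes the system contracting from $K$ if and only if \eqref{eq:C} holds. Condition \eqref{eq:C} holds whenever $\mathscr A$ is stable and $\cV=\R^n$.
\end{proposition}
\begin{proof}
Under \eqref{eq:C}, Lemma~\ref{lem:zero}(ii) gives statement (ii) of Theorem~\ref{thm:compact} for $\m x^\star=0$. The periodic input is constructed from it as in that proof. Conversely, the solution from the origin stays in $\cV$ under every input. Its transition matrices belong to $\cS(\m f_0,\cV)$, and contraction makes them tend to zero. For the last assertion, apply Proposition~\ref{prop:chord} to the unforced flow of $\m f_0$ at times $1,2,\ldots$ on the unit ball.
\end{proof}

For global statements we use Rosier's theorem \cite{rosier}. It states, in particular, that a stable $\m f_0$ has a positive definite $C^1$ function $W$, homogeneous of degree two, with $\nabla W^\top\m f_0<0$ away from the origin. By homogeneity, there is $c>0$ such that the solutions of \eqref{eq:sys}--\eqref{eq:poly} satisfy
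\begin{equation}\label{eq:W}
\dot W\leq-cW^{k/2}\quad\text{whenever}\quad\|\m q+\m B\m u\|\leq c\|\m x\|^{k-1}.
\end{equation}
This also shows that stable tensors form an open set. Below, the coefficients of $\m q$ may be continuous functions of time.

\begin{theorem}\label{thm:global}
Let $\mathscr A$ be stable of order $k\geq4$. Suppose that $\cV=\R^n$ or, more generally, that \eqref{eq:C} holds. There are a smooth $T_0$-periodic input $\m u_0$ and constants $\beta_0,C>0$, depending only on $\mathscr A$ and $\m B$, with the following property.

Let the coefficients of $\m q$ be bounded by $\Gamma$ in absolute value, and let $\lambda\geq C\max\{1,\Gamma\}$. If $\m q=0$, any $\lambda>0$ is allowed. Set
\begin{equation}\label{eq:input}
\m u(t)=\lambda^{k-1}\m u_0(\lambda^{k-2}t),
\end{equation}
$T=\lambda^{2-k}T_0$, and $\beta=\lambda^{k-2}\beta_0$. Then all solutions are forward complete. Any two solutions that start anywhere in $\R^n$ at a time $t_0$ satisfy $\|\m x(t)\|\leq C\lambda$ and \eqref{eq:contr} for $t\geq s\geq t_0+2T$. If $\m q$ does not depend on time, all solutions converge to a unique $T$-periodic solution.
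\end{theorem}
\begin{proof}
In the state $\m x/\lambda$ and the time $\lambda^{k-2}t$, the system becomes
\begin{equation}\label{eq:scaled}
\dot{\m x}=\m f_0(\m x)+\m q_\lambda(t,\m x)+\m B\m u_0(t).
\end{equation}
The coefficients of $\m q_\lambda$ are bounded by $\Gamma/\lambda$ for $\lambda\geq1$, and $\m q_\lambda=0$ if $\m q=0$. It suffices to construct $\m u_0$ for \eqref{eq:scaled} when these coefficients are sufficiently small, and in particular at most one. For every bounded input, \eqref{eq:W} applies outside a ball and gives forward completeness.

Let each period begin with one unit of time on which $\m u_0=0$. During this phase, \eqref{eq:W} holds outside a fixed ball. Since $k/2>1$, comparison with the scalar equation $\dot W=-cW^{k/2}$ shows that the phase maps all of $\R^n$ into a closed ball $K$. On the unit ball, its derivative is bounded by some $L\geq1$. Both $K$ and $L$ can be chosen independently of $\m q_\lambda$.

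By Proposition~\ref{prop:even} and Lemma~\ref{lem:zero}(ii), there is an input for the homogeneous system such that
\[
\|\varphi^{\m u}\|+\|D\varphi^{\m u}\|<\frac1{4L}\quad\text{on }K.
\]
We may take it smooth and zero near its endpoints. Let it form the rest of the period. If the coefficients of $\m q_\lambda$ are sufficiently small, the same inequality holds for \eqref{eq:scaled} with $1/(2L)$ on the right.

Consequently, the map over each full period sends $\R^n$ into the unit ball, and its derivative has norm at most $\frac12$ on that ball. Every solution completes a full period within time $2T_0$. From then on, it stays in a fixed ball, on which the Jacobian is bounded. This gives \eqref{eq:contr} with $\beta_0=(\log2)/T_0$ and a uniform constant. If $\m q$ does not depend on time, the period map has a unique fixed point by Banach's theorem. Undoing the scaling completes the proof.
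\end{proof}

The unforced system in Theorem~\ref{thm:global} may have many equilibria or a chaotic attractor. The waveform does not depend on the terms that create them. When $\m q=0$, the input can be arbitrarily small, so the obstruction at the origin identified in \cite{mdc} is removed by arbitrarily weak forcing. Proposition~\ref{prop:even} shows that \eqref{eq:C} cannot be weakened.

The amplitude of \eqref{eq:input} is proportional to $\beta^\xi$, where $\xi=(k-1)/(k-2)$ is also the polynomial decay exponent found in \cite{mdc}. No input does better in order of magnitude.

\begin{proposition}\label{prop:amplitude}
Let $\mathscr A$ be stable, and let the coefficients of $\m q$ be bounded by $\Gamma$. There are $c_0>0$ and $\beta_\Gamma\geq0$, with $\beta_\Gamma=0$ if $\m q=0$, such that the following holds. If an input with $U=\sup_t\|\m u(t)\|<\infty$ yields the first estimate in \eqref{eq:contr} along some solution, for all large $s$ and with $\beta>\beta_\Gamma$, then $U\geq c_0\beta^\xi$.
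\end{proposition}
\begin{proof}
Let $r=\max\{1,\Gamma\}$, or $r=0$ if $\m q=0$. By \eqref{eq:W}, every solution satisfies $\limsup\|\m x(t)\|\leq C_1(r+U^{1/(k-1)})$. Hence
\[
\limsup_{t\to\infty}\|\m J(\m x(t))\|\leq C_2\bigl(r+U^{1/(k-1)}\bigr)^{k-2},
\]
where $C_1$ and $C_2$ depend only on $\mathscr A$ and $\m B$. Since $\|\boldsymbol\Phi(t,s)\|\geq\exp(-\int_s^t\|\m J\|)$, the rate $\beta$ is at most this upper limit. The claim follows with $\beta_\Gamma=C_2(2r)^{k-2}$.
\end{proof}

The theorem also gives controllability from an unknown initial state.

\begin{corollary}
Let $\mathscr A$ be stable, let $\cV=\R^n$, and let $\m q$ be independent of time. For all $\tau,\varepsilon>0$ and $\m x^\star\in\R^n$, a single input on $[0,\tau]$ steers every initial state in $\R^n$ to within $\varepsilon$ of $\m x^\star$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:input} for time $\tau/2$. For large $\lambda$, the image of $\R^n$ has diameter at most $2C^2\lambda e^{-\beta(\tau/2-2T)}<\varepsilon/2$. By Lemma~\ref{lem:translate}, this image can be translated to $\m x^\star$, with error below $\varepsilon/2$, in time less than $\tau/2$. Fill the unused time with zero input at the beginning.
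\end{proof}

\subsection{Tensors of Odd Order}
A tensor of odd order is never stable, but it can still be contracted on compact sets. Choose a maximal chain of subspaces invariant under all the matrices $\m J_0(\m c)$. In an adapted basis, these matrices are block triangular, and each family of diagonal blocks is irreducible over $\R$. Let $\tau_1(\m c),\ldots,\tau_p(\m c)$ be the traces of the diagonal blocks.

\begin{theorem}\label{thm:odd}
Let $k\geq3$ be odd, and let $\m B$ have rank $n$. The following are equivalent.
\begin{enumerate}
\item[(i)] For $\m q=0$, inputs can shrink some ball to arbitrarily small diameter.
\item[(ii)] For every time-independent $\m q$ and every compact $K$ with nonempty interior, some smooth periodic input makes the system contracting from $K$.
\item[(iii)] There is no nonzero vector $\boldsymbol\theta\geq0$ such that $\sum_b\theta_b\tau_b$ vanishes identically.
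\end{enumerate}
\end{theorem}
\begin{proof}
Write $\cS=\cS(\m f_0,\R^n)$. If $\cS$ is stabilizing, then Lemma~\ref{lem:zero}(ii) and Theorem~\ref{thm:compact} give (ii). Clearly (ii) implies (i), and (i) makes $\cS$ stabilizing by Theorem~\ref{thm:compact}. It remains to compare this property with (iii).

Suppose that $\sum_b\theta_b\tau_b=0$ for a nonzero $\boldsymbol\theta\geq0$. The diagonal blocks of every $\m M\in\cS$ then satisfy $\prod_b|\det\m M_b|^{\theta_b}=1$. Thus some block has spectral radius at least one.

Conversely, assume (iii). By Gordan's theorem of the alternative, some linear combination $\m X$ of the matrices $\m J_0(\m c)$ has negative trace on every diagonal block. Since $\m J_0(-\m c)=-\m J_0(\m c)$, the semigroup $\cS$ is a closed group. It therefore contains the exponential of every element of the Lie algebra $\mathfrak g$ generated by the $\m J_0(\m c)$.

The block diagonal parts of the elements of $\mathfrak g$ form a completely reducible matrix Lie algebra. Such an algebra is the direct sum of its center and its derived algebra \cite[Ch.~III]{jacobson}. Choose $\m Y\in\mathfrak g$ whose block diagonal part is the central component of that of $\m X$. Commutators have zero trace on each block, so every block $\m Y_b$ has negative trace.

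Moreover, $\m Y_b$ commutes with an irreducible family. The kernel of an irreducible factor of its minimal polynomial is invariant under that family, and is hence the whole block. The eigenvalues of $\m Y_b$ therefore all have the same real part, which is negative. Thus $e^{\m Y}\in\cS$ has spectral radius less than one.
\end{proof}

If the Jacobians are irreducible, (iii) says only that the divergence of $\m f_0$ is not identically zero. If $\mathscr A$ is symmetric, then $\m f_0=\nabla V$, and the blocks can be chosen mutually orthogonal. In that case $V=\sum_bV_b(\m x_b)$ and $\tau_b$ is the Laplacian of $V_b$. These traces depend on disjoint variables, so (iii) holds exactly when no summand $V_b$ is harmonic. For an odeco tensor, the blocks are one dimensional, and the condition reduces to full rank.

\section{Examples}\label{sec:examples}
The first two examples show that the results are not explained by constant preloads or by averaging. The third returns to odeco systems and networks.

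\subsection{A Stable Tensor with Unstable Jacobians}
In polar coordinates $(r,\vartheta)$ on $\R^2$, let $z=\cos4\vartheta$, $h=1+0.96z$, and $H=r^6h$. For $\eta>0$, consider the homogeneous quintic field
\[
\m f_0(\m x)=\Bigl(-\frac{\partial H}{\partial x_2},\frac{\partial H}{\partial x_1}\Bigr)^\top-\eta r^4(0.8+z)\m x.
\]
Along nonzero solutions, $\dot\vartheta=6r^4h>0$ and
\[
\frac{d\log H}{d\vartheta}=-\eta\,\frac{0.8+z}{h}.
\]
The mean of $z$ with weight $1/h$ is $(\sqrt{1-0.96^2}-1)/0.96=-0.75$. Thus $H$ decreases by a fixed factor in every revolution, and the tensor is stable.

The trace of $\m J_0$ is $-6\eta r^4(0.8+z)$, which is positive for $z<-0.8$. At $\eta=0$, its determinant is
\[
5r^8\bigl(18.432z^2-23.04z-37.728\bigr),
\]
which is negative for $-0.8\leq z\leq1$. By compactness, it remains negative there for small $\eta$. The Jacobian then has an eigenvalue with positive real part at every nonzero state, and no constant input creates an exponentially stable equilibrium.

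On the other hand, $\dot\vartheta>0$ shows that $\m f_0(\m b)$ is never parallel to $\m b\neq0$. The rank condition therefore holds for a single input in any direction. By Theorem~\ref{thm:global}, an arbitrarily small scalar periodic input makes all solutions converge exponentially to one periodic solution.

\subsection{A Tensor with No Stable Averaged Jacobian}
Let $\m f_0=\nabla(x_1x_2^2)$ and $\m B=\m I_2$, so that
\[
\m J_0(\m c)=2\begin{bmatrix}0&c_2\\c_2&c_1\end{bmatrix}.
\]
Every average of these matrices is symmetric with a zero diagonal entry, so none is Hurwitz. The family is irreducible and its trace is not identically zero, so Theorem~\ref{thm:odd} applies.

A stable product can be written down. Let $\m S=\exp(t\m J_0(0,\frac12))$ with $\tanh t=\frac12$, and let $\m M=\m S\operatorname{diag}(1,4)\m S^{-1}$. Then $M_{11}=0$ and $M_{22}=5$. The product $\operatorname{diag}(1,\frac1{16})\m M$ lies in the semigroup and has trace $\frac5{16}$ and determinant $\frac14$. Its spectral radius is $\frac12$. The vanishing entry $M_{11}$ is an instance of the first case in the proof of Proposition~\ref{prop:chord}.

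\subsection{Odeco Systems and Networks}
Let $\m f_0(\m x)=\sum_{r=1}^n\lambda_r\m v_r(\m v_r^\top\m x)^{k-1}$, with $k$ even, orthonormal $\m v_r$, and $\lambda_r<0$. If $\m v_r^\top\m B=0$ for some $r$, then $\cV\perp\m v_r$ and $\m J_0(\m c)\m v_r=0$ on $\cV$, so \eqref{eq:C} fails. Otherwise, some $\m c$ in the range of $\m B$ has all modal coordinates nonzero, and $\m J_0(\m c)\prec0$. Thus \eqref{eq:C} holds exactly when every mode is reached by the input.

Finally, consider $N$ nodes that share a stable leading tensor and an input matrix satisfying the rank condition. Let all nodes receive the same input, and allow arbitrary couplings and mismatches of lower degree. For the network, $\cV$ is the diagonal subspace, so the rank condition fails when $N\geq2$. On $\cV$, however, the leading Jacobian is $\m I_N\otimes\m J_0(\m c)$, and \eqref{eq:C} is inherited from one node. By Theorem~\ref{thm:global}, a broadcast periodic signal entrains the whole network from every initial state.

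\section{Conclusion}\label{sec:conclusion}
We have shown that, for additive inputs satisfying the rank condition, the ability to shrink a compact set with nonempty interior is equivalent to the ability to contract it exponentially without feedback. For polynomial systems with a stable leading tensor, this yields global entrainment at any rate, with one waveform and with amplitude of optimal order. For fully actuated tensors of odd order, it yields a criterion in terms of block traces. None of these results needs an orthogonal decomposition of the tensor.

Several questions remain open. The proof gives no bound on the period or the complexity of the waveform. Outside the homogeneous case, we do not know whether the forcing near an asymptotically stable equilibrium can always be made small. Underactuated systems of odd order are also not covered, because Lemma~\ref{lem:translate} uses the oddness of the leading vector field to translate in both directions.

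\end{document}
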